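\documentclass[runningheads,envcountsame]{llncs}

\usepackage{latexsym,amsmath,amssymb}

\newcommand{\Leadsto}{\mathrm{leadsto}}
\newcommand{\Conv}{\mathrm{conv}}
\newcommand{\Div}{\mathrm{div}}
\newcommand{\Alp}{\mathrm{alph}}
\newcommand{\Inf}{\mathrm{inf}}
\newcommand{\Rec}{\mathit{Rec}}
\newcommand{\Frag}{\mathcal{C}}
\newcommand{\U}{\mathbin{\mathcal{U}}}
\newcommand{\W}{\mathbin{\mathcal{W}}}

\title{The Largest Fragment of LTL(EB) That Reduces to Convergence and Divergence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{The Largest Reducible Fragment of LTL(EB)}
\institute{}

\begin{document}

\maketitle

\begin{abstract}
Liveness proofs in Event-B establish convergence and divergence in state formulae and then combine these facts by temporal reasoning. This article determines the largest fragment of LTL(EB) for which this method is complete on all machines, relative to the true initial, transition, convergence and divergence formulae over the machine's own variables. A formula schema belongs to the fragment iff it avoids one pattern. In that case a single derivation rule suffices, and membership is EXPSPACE-complete. Refinement by history variables or finite look-ahead enlarges the fragment to exactly the conjunctions of a deterministic B\"uchi and a deterministic co-B\"uchi condition, which still do not cover $\square$LTL. Without new variables, no finite number of further kinds of temporal facts about state formulae makes the method complete for LTL(EB).
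\end{abstract}

\section{Introduction}

In rigorous state-based methods such as Event-B \cite{abrial} a liveness proof has two stages. First, variants are used to establish simple facts about a machine. The machine is {\em convergent} in a state formula $\alpha$ if no trace satisfies $\alpha$ from some point on, and {\em divergent} in $\alpha$ if every trace does. Second, such facts are combined with initial and transition properties by temporal reasoning, in which the machine plays no further role. Hoang and Abrial gave rules of this kind for existence, progress and persistence conditions \cite{hoang}.

Ferrarotti et al.\ studied these rules in LTL(EB), the UNTIL-fragment of LTL over the state formulae of a machine \cite{source}. They defined a fragment $\square$LTL by a grammar and gave a completeness theorem for it under two restrictions. The machine must be sufficiently refined, so that the variants exist. It must also be {\em tail-homogeneous}, i.e.\ its traces must agree on which of the relevant state formulae hold infinitely often. The grammar was modelled on the available rules. This suggests a question that, to our knowledge, has not been asked: {\em what is the largest fragment for which convergence and divergence suffice on all machines?}

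Here we answer this question. To make the answer independent of any list of rules, we grant all true initial, transition, convergence and divergence formulae of a machine, with arbitrary auxiliary state formulae in them. We call a formula {\em reducible} if it is a logical consequence of finitely many of these. Let $\Frag$ be the set of formula schemata whose instances are reducible on every machine that satisfies them. Machines may use unbounded non-determinism, as usual in Event-B. We prove the following.

\begin{enumerate}
\item A schema belongs to $\Frag$ iff it avoids a pattern that we call a {\em necklace}. In that case one derivation rule, computed from the schema, is sound and complete for it relative to its premises (Theorem~\ref{thm-main}). Membership in $\Frag$ is EXPSPACE-complete (Theorem~\ref{thm-complexity}).

\item Suppose that the machine may first be refined by variables that depend on the past and on a finite part of the future. Then the fragment grows to exactly the conjunctions of a deterministic B\"uchi and a deterministic co-B\"uchi condition (Theorem~\ref{thm-refined}).

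\item Without new variables, no finite number of further $\omega$-regular kinds of facts about state formulae makes all valid formulae reducible (Theorem~\ref{thm-basis}).
\end{enumerate}

In particular, the $\square$LTL formula $\square\lozenge\square(p \rightarrow \lozenge q)$ is out of reach even after such refinements. So the completeness theorem of \cite{source} cannot be extended to all machines by adding modal rules. On the other hand, tail-homogeneity for all Boolean combinations of the state formulae involved makes every valid UNTIL-free formula reducible.

Complete methods for all of LTL have long been known, and they go beyond assertions about the current state. Manna and Pnueli use past formulae as assertions \cite{manna}. Vardi's method \cite{vardi} and the augmented abstractions of Kesten and Pnueli \cite{kesten} compose the system with automata or monitors. Recent first-order methods add prophecy variables or timers \cite{padon,lotan}. It is also well known that predicate abstraction alone does not prove liveness (see \cite{podelski}), and our lower bounds use the familiar device of a spurious lasso. What we add is the exact boundary for convergence and divergence, and the non-existence of a finite set of stronger primitives. A sequel to \cite{source} dispenses with tail-homogeneity in a logic TREBL whose formulae are interpreted over states \cite{trebl}. We keep to the trace semantics of \cite{source} and make no claim about TREBL.

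\paragraph{Organisation of the Paper.}
Section~\ref{sec-logic} recalls LTL(EB) and defines reducibility. In Section~\ref{sec-fragment} we characterise $\Frag$, compare it with $\square$LTL and determine its complexity. Section~\ref{sec-extensions} deals with refinements and further primitives. Section~\ref{sec-conclusion} discusses the scope of the results.

\section{The Logic LTL(EB)}\label{sec-logic}

\subsection{Event-B}

As in \cite{source}, values are hereditarily finite sets, and {\em state formulae} are first-order formulae over these sets with the state variables free. A machine $M$ thus has countably many states, and its initial states and its successor relation are first-order definable. Natural numbers and finite sequences are available as values. Hence a state formula can say that the current state is reached by a finite path on which a given finite automaton has a given behaviour.

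We identify a machine with its trivial extension, in which a deadlocked state is repeated forever. So all {\em traces} are infinite, and every finite path from an initial state extends to a trace.

\subsection{Linear Time Temporal Logic}

Formulae of LTL(EB) are built from state formulae by the Boolean operators and $\square$, $\lozenge$, $\mathcal{U}$, with the usual semantics on infinite sequences of states. We write $\psi \W \chi$ for $(\psi \U \chi) \vee \square\psi$, and $\mathcal{N}$ for the next operator. We write $M \models \varphi$ if all traces of $M$ satisfy $\varphi$. We write $\Psi \models \varphi$ if every infinite sequence of states that satisfies $\Psi$, whether it is a trace or not, satisfies $\varphi$. A machine is {\em tail-homogeneous} for $\alpha$ if all or none of its traces satisfy $\square\lozenge\alpha$.

A {\em schema} $\varphi$ is a formula with propositional variables in place of state formulae. It is {\em UNTIL-free} if its only modal operators are $\square$ and $\lozenge$. Let $\Sigma$ be the set of all sets of variables of $\varphi$, and let $L(\varphi) \subseteq \Sigma^\omega$ be the set of its models. An {\em instance} of $\varphi$ substitutes state formulae for the variables. It assigns a {\em label} $\lambda(S) \in \Sigma$ to every state $S$, and a sequence $\sigma$ satisfies the instance iff $\lambda(\sigma) \in L(\varphi)$. For a word $w$ let $\Alp(w)$ be the set of its letters, and for infinite $w$ let $\Inf(w)$ be the set of letters that occur infinitely often.

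We use the following standard facts \cite{thomas,wolper}. The language $L(\varphi)$ and its complement are accepted by B\"uchi automata with $2^{O(|\varphi|)}$ states, and by deterministic Muller automata. The $\omega$-regular languages are closed under the Boolean operations, and every non-empty one contains an ultimately periodic word. For a B\"uchi automaton and non-empty words $u, u'$ let $u \sim u'$ mean that the same pairs of states are connected by a run on $u$ as on $u'$, and likewise for runs through an accepting state. This is a congruence of finite index. If $u \sim u'$, then $xu^\omega$ is accepted iff $xu'^\omega$ is.

\begin{lemma}\label{lem-unary}
Let $x$ be a non-empty word, and let $\Alp(\zeta) = \Inf(\zeta) = \Inf(\zeta') = \Alp(\zeta')$. Then $x\zeta$ and $x\zeta'$ satisfy the same UNTIL-free schemata.
\end{lemma}

\begin{proof}
We show two claims by induction on the schema. Its truth value at a position of $\zeta$ or $\zeta'$ depends only on the letter there, and its truth value at a position of $x$ is the same in both words. The Boolean cases are clear. By the first claim for $\psi$, the schema $\lozenge\psi$ has one and the same truth value at all positions of $\zeta$ and $\zeta'$. With the second claim for $\psi$ this gives both claims for $\lozenge\psi$. \qed
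\end{proof}

\subsection{Reducible Formulae}

The {\em basic formulae} of a machine are, for state formulae $\alpha$ and $\beta$,
\[ \alpha, \qquad \square(\alpha \rightarrow \mathcal{N}\beta), \qquad \Conv(\alpha) = \square\lozenge\neg\alpha, \qquad \Div(\alpha) = \lozenge\square\alpha . \]
The first is a statement about the initial states. The second follows from the first-order formula $\Leadsto(\alpha,\beta)$, which says that all successors of states satisfying $\alpha$ satisfy $\beta$. With $\beta = \mathbf{false}$ it also expresses invariants. The last two are the conclusions of the variant rules of \cite{hoang,source}.

\begin{definition}
A formula $\varphi$ is {\em reducible} on $M$ iff there is a finite set $\Psi$ of basic formulae with $M \models \Psi$ and $\Psi \models \varphi$. The fragment $\Frag$ consists of the schemata all of whose instances are reducible on all machines that satisfy them.
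\end{definition}

Consider any calculus in which information about $M$ enters only through basic formulae, and in which the conclusion of every other rule is a logical consequence of its premises. The calculus of \cite{source}, read on trivial extensions, is of this kind. Every formula derivable in such a calculus is reducible, however the variants are chosen. So $\Frag$ contains every set of schemata for which such a calculus is complete on all machines. It is clearly closed under equivalence, conjunction and the substitution of propositional formulae for variables.

For a finite set $\Psi$ of formulae, the {\em colour} of a state is the tuple of truth values of the state formulae occurring in $\Psi$. There are finitely many colours.

\begin{lemma}\label{lem-lasso}
Let $\Psi$ be a finite set of basic formulae with $M \models \Psi$. Let $S_0 S_1 \dots$ be a trace in which $S_i$ and $S_j$ have the same colour, where $i < j$, and let $\rho = S_i \dots S_{j-1}$. Assume that
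\begin{itemize}
\item for each $\Div(\alpha) \in \Psi$ all states of $\rho$ satisfy $\alpha$, and
\item for each $\Conv(\alpha) \in \Psi$ some state of $\rho$ falsifies $\alpha$.
\end{itemize}
Then $S_0 \dots S_{i-1} \rho^\omega$ satisfies $\Psi$.
\end{lemma}

\begin{proof}
The new sequence starts in $S_0$, and any two consecutive colours in it are also consecutive in the trace. This settles the first two kinds of basic formulae. The other two hold by assumption. \qed
\end{proof}

\section{The Fragment $\Frag$}\label{sec-fragment}

Throughout this section $\varphi$ is a schema and $L = L(\varphi)$.

\subsection{Necklaces}

The obstacle to reducibility is a ring of loops, each of which a machine may repeat forever, although it may travel around the ring only finitely often.

\begin{definition}
Let $x \in \Sigma^*$ and $u, w_1, \dots, w_m \in \Sigma^+$ with $m \ge 1$. Let $a_i$ be the first letter of $w_i$, and put $K_i = u^+ w_1^* a_1 \cdots w_i^* a_i$ for $0 \le i \le m$. These words form a {\em necklace} for $\varphi$ iff
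\begin{description}
\item[(N1)] $x K_m^* u^\omega \subseteq L$, and $x K_m^* K_{i-1} w_i^\omega \subseteq L$ for $1 \le i \le m$;
\item[(N2)] $x (u a_1 \cdots a_m)^\omega \notin L$.
\end{description}
\end{definition}

Note that the word in (N2) passes through the whole of the loop $u$, but only touches the loops $w_i$. The loop $u$ will defeat convergence formulae, and the loops $w_i$ will defeat divergence formulae.

\begin{lemma}\label{lem-necklace}
If $\varphi$ has a necklace, then $\varphi \notin \Frag$.
\end{lemma}

\begin{proof}
Define a machine $M$ with two variables, a position in one of the words $x, u, w_1, \dots, w_m$ and a counter $n \in \mathbb{N}$. The label of a state is the letter at its position. Initially $n$ is chosen arbitrarily. The machine runs through $x$ and enters $u$ at its first position. Then it has the following choices.
\begin{itemize}
\item At the last position of $u$ it returns to the first position of $u$ or, if $n > 0$, moves to the first position of $w_1$.
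\item At the first position of $w_i$ it either runs once around $w_i$ or moves to the first position of $w_{i+1}$. For $i = m$ the latter move leads to the first position of $u$ and decrements $n$.
\end{itemize}
The counter decreases only finitely often, so every trace ends in one of the loops. By (N1) we have $M \models \varphi$.

Let $\Psi$ be a finite set of basic formulae with $M \models \Psi$. Choose $n > n'$ such that the first position of $u$ has the same colour with both counter values. Consider the trace that starts with counter $n$ and repeats no loop until the counter is $n'$. Let $\rho$ be its segment from the first of these two states up to, but excluding, the second. It has the label $(u a_1 \cdots a_m)^{n-n'}$.

Every state of $\rho$ lies on a loop, so some trace visits it infinitely often. Hence it satisfies $\alpha$ for each $\Div(\alpha) \in \Psi$. Furthermore, some trace stays forever in the loop $u$ with counter $n$, and all states of this loop occur in $\rho$. Hence for each $\Conv(\alpha) \in \Psi$ some state of $\rho$ falsifies $\alpha$. Lemma~\ref{lem-lasso} yields a sequence that satisfies $\Psi$ and has the label $x (u a_1 \cdots a_m)^\omega$. By (N2) we get $\Psi \not\models \varphi$. \qed
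\end{proof}

For instance, $\lozenge(p \wedge (p \U q))$ has the necklace with $x$ empty, $m=1$, $u = \{q\}\emptyset\{p\}$ and $w_1 = \emptyset\{p\}\{q\}$. So even a formula that every model fulfils in finite time can lie outside $\Frag$.

\subsection{A Sound Derivation Rule}

Fix a B\"uchi automaton $\mathcal{A} = (Q, Q_0, \delta, F)$ for the complement of $L$, with congruence $\sim$. We define a finite graph $G$, a variant of the universal automaton of a regular language (see \cite{lombardy}). Its nodes are the pairs $(a,P)$ with $a \in \Sigma$ and $P \subseteq Q$, and we put $\lambda(a,P) = a$. There is an edge from $(a,P)$ to $(a',P')$ iff $\delta(P,a) \subseteq P'$. The node $(a,P)$ is {\em initial} iff $Q_0 \subseteq P$. Let $I$ be the set of initial nodes and $\mathit{suc}(z)$ the set of successors of a node $z$.

A {\em cycle} is a non-empty word $c$ of nodes such that $c^\omega$ is a path; nodes may repeat. An {\em entry} to $c$ is a possibly empty word $\xi$ of nodes such that $\xi c^\omega$ is a path starting in $I$. The cycle is {\em good} iff $\lambda(\xi c^\omega) \in L$ for all entries $\xi$, and {\em bad} otherwise. Two observations will be used repeatedly.

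\begin{description}
\item[(G1)] Goodness is invariant under rotating a cycle and under taking powers, because these operations do not change the set of paths $\xi c^\omega$.
\item[(G2)] If two cycles have the same first node and congruent labels, then both are good or both are bad, because they have the same entries.
\end{description}

Let $\Rec$ be the set of nodes that lie on good cycles. A set $J$ of nodes is {\em transient} iff there is no good cycle $g$ with $\Alp(g) \subseteq J$. A {\em conflict} is a pair $(g,b)$ of a good cycle $g$ and a bad cycle $b$ with $\Alp(g) \subseteq \Alp(b) \subseteq \Rec$.

The derivation rule RED$_\varphi$ uses a state formula $\alpha_z$ for each node $z$. For a set $Z$ of nodes let $\alpha_Z$ be the disjunction of the $\alpha_z$ with $z \in Z$. The rule concludes a given instance of $\varphi$ from the following premises.

\begin{description}
\item[(R1)] The $\alpha_z$ are mutually exclusive, and all states satisfying $\alpha_z$ have the label $\lambda(z)$.
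\item[(R2)] All initial states satisfy $\alpha_I$, and $\Leadsto(\alpha_z, \alpha_{\mathit{suc}(z)})$ holds for all $z$.
\item[(R3)] $M \models \Div(\alpha_{\Rec})$, and $M \models \Conv(\alpha_J)$ for all transient $J$.
\end{description}

Premise (R1) is a first-order condition that does not involve the events of $M$. Premises (R2) and (R3) provide a finite set $\Psi$ of basic formulae with $M \models \Psi$.

\begin{lemma}\label{lem-sound}
If $G$ has no conflict and (R1) holds, then $\Psi \models \varphi$. In particular, RED$_\varphi$ is sound.
\end{lemma}

\begin{proof}
Let $\sigma$ be a sequence of states satisfying $\Psi$. By (R1) and (R2) each of its states satisfies exactly one $\alpha_z$, and these nodes form a path $\pi$ from $I$ with $\lambda(\pi) = \lambda(\sigma)$. By (R3) the set $Z = \Inf(\pi)$ is contained in $\Rec$. It is not transient, as $\sigma$ violates $\Conv(\alpha_Z)$. So there is a good cycle $g$ with $\Alp(g) \subseteq Z$.

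Assume $\lambda(\pi) \notin L$. The paths $\pi'$ from $I$ with $\Inf(\pi') = Z$ and $\lambda(\pi') \notin L$ then form a non-empty $\omega$-regular language. It contains a path $\xi b^\omega$. The cycle $b$ is bad and $\Alp(b) = Z$, so $(g,b)$ is a conflict. \qed
\end{proof}

We next show that every conflict gives rise to a necklace. The difficulty is that $g$ and $b$ may visit their common nodes in unrelated orders. The idea is to splice longer and longer prefixes of $g$ into $b$. When the result turns from bad to good, a single edge is responsible, and this edge cuts a good cycle off a bad one.

\begin{lemma}\label{lem-conflict}
If $G$ has a conflict, then it has a conflict in which the good cycle is a prefix of the bad one, and $\varphi$ has a necklace.
\end{lemma}

\begin{proof}
Let $(g,b)$ be a conflict with $g = z_0 \cdots z_{k-1}$, and put $z_k = z_0$. By (G1) we may rotate $b$ so that it starts with $z_0$, and then replace it by a power so that $\lambda(bb) \sim \lambda(b)$. For $0 \le i \le k$ let $r_i$ be a suffix of $b$ that starts with $z_i$, where $r_0 = r_k = b$. Then
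\[ c_i = r_i \, b \, z_0 \cdots z_{i-1} \]
is a cycle with nodes in $\Alp(b)$, and $c_0 = bb$ is bad.

If $c_k = bbg$ is bad, then so is its rotation $gbb$, which has the good prefix $g$. Otherwise there is some $i < k$ such that $c_i$ is bad and $c_{i+1}$ is good. By (G2) the cycle $r_i \, b \, b \, z_0 \cdots z_{i-1}$ is bad as well. Write the first of the two factors $b$ as $t \, r_{i+1}$. Then the rotation
\[ r_{i+1} \, b \, z_0 \cdots z_{i-1} \, r_i \, t \]
is bad. As $r_i$ starts with $z_i$, it has the good prefix $c_{i+1}$.

In both cases we have a good cycle $c$ and a bad cycle $c \, e_1 \cdots e_m$ with all nodes in $\Rec$. Here $m \ge 1$, as the two cycles differ. This proves the first claim.

Choose an entry $\xi$ with $\lambda(\xi (c \, e_1 \cdots e_m)^\omega) \notin L$. For each $i$ choose a good cycle $d_i$ that starts with $e_i$, which is possible by (G1). Put $x = \lambda(\xi)$, $u = \lambda(c)$ and $w_i = \lambda(d_i)$. Then (N2) holds by the choice of $\xi$. Every word in (N1) is the label of a path from $I$ that ends in $c^\omega$ or in some $d_i^\omega$. As these cycles are good, (N1) holds too. \qed
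\end{proof}

\subsection{Completeness}

The premises of RED$_\varphi$ can be met for every valid formula, whether or not $G$ has a conflict.

\begin{lemma}\label{lem-premises}
If $M$ satisfies an instance of $\varphi$, then there are state formulae $\alpha_z$ for which (R1)--(R3) hold.
\end{lemma}

\begin{proof}
For a reachable state $S$ let $P(S)$ be the union of the sets $\delta(Q_0, \lambda(S_0 \dots S_{n-1}))$ over all finite paths $S_0, \dots, S_n = S$ from an initial state. Put $h(S) = (\lambda(S), P(S))$, and let $\alpha_z$ say that the current state $S$ is reachable and $h(S) = z$. This is a state formula. Premises (R1) and (R2) are immediate.

Call a path $(a_0,P_0)(a_1,P_1)\dots$ of $G$ {\em rejecting} iff there is no $i$ such that $\mathcal{A}$ accepts $a_i a_{i+1} \dots$ from a state in $P_i$. Let $\sigma = S_0 S_1 \dots$ be a trace. Then $h(\sigma)$ is rejecting. Otherwise some $q \in P(S_i)$ accepts the label of $S_i S_{i+1} \dots$. Prefixing this sequence with a path that witnesses $q \in P(S_i)$ would give a trace with a label outside $L$.

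The rejecting paths form an $\omega$-regular language. Hence there is a rejecting path $\eta c^\omega$ with $\Alp(c) = \Inf(h(\sigma))$. Let $(a,P)$ be the first node of $c$. Every entry $\xi$ to $c$ satisfies $\delta(Q_0,\lambda(\xi)) \subseteq P$, by the definition of initial nodes and edges. So $\mathcal{A}$ does not accept $\lambda(\xi c^\omega)$, i.e.\ $c$ is good. It follows that $\Inf(h(\sigma))$ is contained in $\Rec$ and in no transient set. This is (R3). \qed
\end{proof}

Taken together, the lemmata give our main result.

\begin{theorem}\label{thm-main}
For a schema $\varphi$ the following are equivalent.
\begin{enumerate}
\item $\varphi \in \Frag$.
\item $\varphi$ has no necklace.
\item The graph $G$ has no conflict.
\end{enumerate}
If these conditions hold, then RED$_\varphi$ is sound, and every instance of $\varphi$ that is valid for a machine is the conclusion of one application of RED$_\varphi$ with true premises.
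\end{theorem}

\begin{proof}
Lemma~\ref{lem-necklace} shows that (1) implies (2), and Lemma~\ref{lem-conflict} that (2) implies (3). By Lemmata~\ref{lem-sound} and~\ref{lem-premises}, (3) implies (1) and the final statement. \qed
\end{proof}

For example, $\Frag$ contains every schema whose language is a safety property, since the word in (N2) is a limit of words in (N1). At the other extreme are the {\em prefix-independent} schemata, for which $x\zeta \in L$ iff $\zeta \in L$. For them auxiliary state formulae are of no help in general.

\begin{corollary}
A prefix-independent schema belongs to $\Frag$ iff it is equivalent to $\lozenge\square r \wedge \square\lozenge q_1 \wedge \dots \wedge \square\lozenge q_k$ for some propositional formulae $r, q_1, \dots, q_k$.
\end{corollary}

\begin{proof}
Such a conjunction consists of basic formulae. Conversely, let $\varphi \in \Frag$, and let $B$ be the set of letters of the words $w$ with $w^\omega \in L$. If $u^\omega \in L$ and $a \in B$, then $(ua)^\omega \in L$. Otherwise $u$ and a word $w_1$ that starts with $a$ and satisfies $w_1^\omega \in L$ would form a necklace. As $u$ may be rotated, letters of $B$ can be inserted anywhere in $u$. If $\Alp(u) \subseteq \Alp(v) \subseteq B$, then a power of $v$ arises from $u$ by such insertions.

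Hence an ultimately periodic word $\zeta$ is in $L$ iff $\Inf(\zeta) \subseteq B$ and $\Inf(\zeta) \supseteq \Alp(u)$ for some $u$ with $u^\omega \in L$. Both sides are $\omega$-regular conditions, so this holds for all $\zeta$. The first condition has the form $\lozenge\square r$. The second is a positive Boolean combination of formulae $\square\lozenge a$. In its conjunctive normal form each clause is equivalent to one formula $\square\lozenge q_i$. \qed
\end{proof}

\subsection{Comparison with $\square$LTL}

The fragment $\square$LTL of \cite{source} is generated from the state formulae by forming $\square\psi$, $\square\lozenge\psi$, $\lozenge\square\psi$ and $\square(p \rightarrow \lozenge\psi)$, where $p$ is a state formula. A {\em tail clause} is a non-empty disjunction of formulae $\lozenge\square q_i$ and of at most one formula $\square\lozenge r$, with state formulae $q_i$ and $r$.

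\begin{lemma}\label{lem-normal}
Every $\square$LTL formula is equivalent to one of $p$, $\square p$, $\square(p \rightarrow \lozenge q)$, $T$ or $\square p \vee T$. Here $T$ is a tail clause, and the state formulae are those of the given formula or their negations.
\end{lemma}

\begin{proof}
Applied to a state formula, the four constructors yield such forms. Let $\psi$ have one of the last four forms. Then $\square\psi \equiv \psi$, and $\lozenge\psi$ is equivalent to a tail clause $T'$, namely to $\lozenge\square p$, $\lozenge\square\neg p \vee \square\lozenge q$, $T$ or $\lozenge\square p \vee T$, respectively. Tail clauses are prefix-independent. Hence $\square\lozenge\psi \equiv \lozenge\square\psi \equiv T'$, and $\square(s \rightarrow \lozenge\psi) \equiv \square\neg s \vee T'$ for a state formula $s$. \qed
\end{proof}

\begin{corollary}\label{cor-box}
A $\square$LTL schema in which no variable occurs twice belongs to $\Frag$ iff its normal form has no tail clause with two or more disjuncts.
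\end{corollary}

\begin{proof}
The schemata $p$, $\square p$, $\lozenge\square q$ and $\square\lozenge r$ are equivalent to basic ones. Put $y = u a_1 \cdots a_m$. If $xy^\omega$ violates $\square(p \rightarrow \lozenge q)$ or $\square p \vee \square\lozenge r$, then so does $xyu^\omega$. If it violates $\square p \vee \lozenge\square q$, then $q$ fails at a letter of $u$ or at some $a_i$. So $xyu^\omega$ or $xyua_1 \cdots a_{i-1}w_i^\omega$ violates it as well. Hence these three schemata have no necklace.

If there are two or more disjuncts, then substituting constants for the other variables leaves $\lozenge\square q_1 \vee \lozenge\square q_2$ or $\lozenge\square q \vee \square\lozenge r$, up to negating variables. The former has the necklace $u = \{q_1\}$, $w_1 = \{q_2\}$. The latter has the necklace $u = \{q\}$, $w_1 = \emptyset\{r\}$. In both cases $x$ is empty and $m = 1$. \qed
\end{proof}

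The normal form explains the role of tail-homogeneity in \cite{source}. Under this restriction each disjunct of $T$ holds on all traces or on none. So a valid formula $T$ or $\square p \vee T$ follows from a single valid disjunct.\footnote{The modal rules listed in \cite{source} need a supplement here. If the only trace has the label $\{p\}\emptyset^\omega$, then $\square\lozenge\square(p \rightarrow \lozenge q)$ holds, but the rule given for this formula has the false premise $\square(p \rightarrow \lozenge q)$. Our results do not rely on the completeness theorem of \cite{source}.} Theorem~\ref{thm-main} yields a similar statement for a much larger class of formulae.

\begin{corollary}\label{cor-homogeneous}
Let $\varphi$ be an UNTIL-free formula with $M \models \varphi$. If $M$ is tail-homogeneous for all Boolean combinations of the state formulae in $\varphi$, then $\varphi$ is reducible on $M$.
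\end{corollary}

\begin{proof}
There is a set $B \subseteq \Sigma$ with $\Inf(\lambda(\sigma)) = B$ for all traces $\sigma$. Let $\varphi'$ be the conjunction of $\varphi$ and the UNTIL-free formula expressing this. Then $M \models \varphi'$, so it suffices to show that the schema of $\varphi'$ has no necklace. Condition (N1) forces $\Alp(u) = B$ and $a_i \in B$. By Lemma~\ref{lem-unary}, applied with the common prefix $xu$, the word $x(ua_1 \cdots a_m)^\omega$ satisfies $\varphi'$ because $xu^\omega$ does. So (N2) fails. \qed
\end{proof}

\subsection{Complexity}

\begin{theorem}\label{thm-complexity}
Deciding whether a given schema belongs to $\Frag$ is EXPSPACE-complete.
\end{theorem}

\begin{proof}
\textbf{Upper bound.} We search for a conflict in space polynomial in $|Q| + |\varphi|$, which is exponential in $|\varphi|$. A node of $G$ and the $\sim$-class of a word fit into this space, and the class can be updated letter by letter. By Savitch's theorem we may use non-deterministic subroutines as deterministic tests.

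By (G2) the goodness of a cycle $c$ is determined by its first node and the class of $\lambda(c)$. To test badness, guess an entry node by node, together with a run of $\mathcal{A}$ on its label. Then read off from the class whether $\lambda(c)^\omega$ is accepted from the state reached. To test $z \in \Rec$, guess a cycle starting with $z$, keeping only its current node and the class of its label, and test goodness. Finally, guess in the same way a bad cycle within $\Rec$ and a prefix of it that is a good cycle. By Lemma~\ref{lem-conflict} this succeeds iff there is a conflict.

\medskip\noindent
\textbf{Lower bound.} An instance of the strip tiling problem consists of $n \ge 1$ in unary, a finite set of tiles, the permitted horizontal and vertical pairs of tiles, and the sets of tiles permitted in the first row, the first column and the last column. It asks whether the strip with $2^n$ columns and infinitely many rows can be tiled. This problem is EXPSPACE-hard by the standard simulation in which rows are successive configurations \cite{boas}, applied to a deterministic Turing machine that uses $2^n$ cells and runs forever iff it accepts. If there is a tiling, then some row repeats, so there is an ultimately periodic tiling.

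We use a variable for each tile, and variables $b_0, \dots, b_{n-1}$ for the bits of a column number, with $b_0$ least significant. A {\em block} of a word is a maximal factor on which $b_0$ is constant. The formula
\[ \mathcal{N}_b\psi = \big(b_0 \rightarrow b_0 \W (\neg b_0 \wedge \psi)\big) \wedge \big(\neg b_0 \rightarrow \neg b_0 \W (b_0 \wedge \psi)\big) \]
says that $\psi$ holds at the start of the next block, if there is one. Using $\mathcal{W}$ and unnested occurrences of $\mathcal{N}_b$ we obtain a schema $\varphi_1$ of polynomial size expressing the following.
\begin{itemize}
\item Exactly one tile holds at each position, and all variables are constant on each block.
\item The column numbers of the blocks start with $0$ and increase by one modulo $2^n$. Thus the blocks list cells of the strip row by row.
\item The listed cells obey all constraints except the vertical ones.
\end{itemize}
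Let $\varphi_2 = \lozenge\square b_0 \vee \lozenge\square\neg b_0$, which says that there is a last block. Then $\mathit{sel} = \bigwedge_i (b_i \leftrightarrow \lozenge\square b_i)$ holds exactly in the column of the last block. For a tile $t$ let $\mathit{next}_t$ be the disjunction of the tiles that may follow $t$ vertically, and put
\[ \varphi_3 = \bigwedge_t \square\Big( \mathit{sel} \wedge t \rightarrow \mathcal{N}_b\big(\neg\mathit{sel} \W (\mathit{sel} \wedge \mathit{next}_t)\big)\Big), \qquad \varphi = \varphi_1 \wedge \varphi_2 \wedge \varphi_3 . \]
A model of $\varphi$ lists finitely many cells and repeats the last one forever. The vertical constraints are checked in the column of that cell only. We show that $\varphi$ has a necklace iff the strip can be tiled.

Let $x(a_0 a_1 \cdots a_m)^\omega$ list an ultimately periodic tiling with one letter per cell. Then $x$, $u = a_0$ and $w_i = a_i$ form a necklace. Indeed, the words in (N1) list initial parts of the tiling, and the word in (N2) violates $\varphi_2$.

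Conversely, take a necklace and let $\zeta = x(ua_1 \cdots a_m)^\omega$. All models of $\varphi$ are eventually constant, so by (N1) each of $u, w_1, \dots, w_m$ is a power of one letter. Therefore (N1) says the following: if $\zeta$ is cut at any position after $x$ and the letter there is repeated forever, then the result is in $L$. As $\zeta \notin L$, the word $\zeta$ is not eventually constant. So it lists all cells of the strip, and it obeys all constraints except possibly the vertical ones. We can cut $\zeta$ arbitrarily late in any column, so it obeys the vertical constraints too.

As EXPSPACE is closed under complement, Theorem~\ref{thm-main} completes the proof. \qed
\end{proof}

\section{Extensions of the Method}\label{sec-extensions}

There are two obvious ways to get beyond $\Frag$. One can refine the machine, or one can add further kinds of basic formulae.

\subsection{Refined Machines}

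A {\em refinement} of $M$ is a machine $M'$ whose state variables include those of $M$, together with a state formula that marks some states as {\em visible}. The {\em projection} of a sequence of states of $M'$ deletes the invisible states and forgets the new variables. We require that projection maps the traces of $M'$ onto the traces of $M$.

The refinement is {\em continuous} iff one can choose for each trace $\sigma$ of $M$ a trace $f(\sigma)$ of $M'$ projecting to $\sigma$, in such a way that every finite prefix of $f(\sigma)$ is determined by a finite prefix of $\sigma$. History variables give continuous refinements. So does the construction of convergence variants in \cite[Sect.~2.3]{source}, which runs ahead on a copy of the variables and replays the buffered states.

A formula $\varphi$ of $M$ is {\em reducible in} $M'$ iff there is a finite set $\Psi$ of basic formulae with $M' \models \Psi$ and the following property. Whenever a sequence of states of $M'$ satisfies $\Psi$ and has infinitely many visible states, its projection satisfies $\varphi$.

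\begin{theorem}\label{thm-refined}
For a schema $\varphi$ the following are equivalent.
\begin{enumerate}
\item Every machine that satisfies an instance of $\varphi$ has a continuous refinement in which this instance is reducible.
\item $L(\varphi)$ is the intersection of the languages of a deterministic B\"uchi automaton and a deterministic co-B\"uchi automaton.
\end{enumerate}
If these conditions hold, then one history variable with finitely many values suffices.
\end{theorem}

The proof adapts the classical arguments of Landweber \cite{landweber} and Wagner \cite{wagner} on nested loops. A refinement has unbounded memory, so it cannot be pumped directly. Instead we first move to a point after which all divergence formulae have taken effect. Then we wait repeatedly until the refinement has committed itself to witnesses for all convergence formulae.

\begin{proof}
Assume (2). Add a history variable that stores the current states of both automata. Its initial value and its updates are described by finitely many basic formulae. The two acceptance conditions are a convergence and a divergence formula. Together these formulae are valid and entail $\varphi$.

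Now assume that (2) fails, and take a deterministic Muller automaton for $L = L(\varphi)$. A {\em loop} is the set of states visited infinitely often in some run. Let $L_1$ and $L_2$ be the sets of words whose loop contains, respectively is contained in, an accepting loop. Deterministic B\"uchi languages are closed under finite unions and intersections, and so are their complements. Hence $L_1$ is a deterministic B\"uchi language and $L_2$ a deterministic co-B\"uchi language. We have $L \subseteq L_1 \cap L_2$, and the inclusion is strict because (2) fails. So there are loops $C_1 \subseteq C_2 \subseteq C_3$ of which $C_1$ and $C_3$ are accepting and $C_2$ is not.

Let $x$ lead to a state of $C_1$. Let $u$, $v$ and $w$ be non-empty words that lead from this state back to itself through exactly the states of $C_1$, $C_2$ and $C_3$, respectively. Then $x$, followed by an infinite sequence of blocks $u$, $v$, $w$, is in $L$ iff $w$ is used infinitely often or $v$ only finitely often.

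Let $M$ be the machine with a counter, initially $0$, that spells out $x$ and then freely chosen blocks. A block $u$ leaves the counter unchanged. A block $v$ requires a positive counter and decrements it. A block $w$ sets the counter to an arbitrary natural number. Then $M \models \varphi$. Let $M'$ be a continuous refinement with choice function $f$, and let $\Psi$ be a finite set of basic formulae with $M' \models \Psi$. Let $k$ be the number of colours, and let $\beta$ be the conjunction of all $\alpha$ with $\Div(\alpha) \in \Psi$.

The traces of $M$ form a complete metric space under the prefix metric. For $N \in \mathbb{N}$ consider the set of traces $\sigma$ such that $f(\sigma)$ satisfies $\beta$ at all positions $\ge N$. These sets are closed by continuity, and they cover the space. By Baire's theorem one of them, say the one for $N$, contains all traces with a certain finite prefix $\rho_0$. We extend $\rho_0$ so that $|\rho_0| \ge N$ and $\rho_0$ ends with a block $w$ that sets the counter to $k$.

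We define prefixes $\rho_1, \dots, \rho_k$, writing blocks for the corresponding paths of $M$. Given $\rho_j$ with $j < k$, consider the trace $f(\rho_j u^\omega)$. It has a finite prefix $\pi_j$ that contains the $(|\rho_j|+1)$-th visible state and, after it, a state falsifying $\alpha$ for each $\Conv(\alpha) \in \Psi$. Choose $e_j \ge 1$ so large that $\rho_j u^{e_j}$ determines $\pi_j$ and is at least as long as $\pi_j$. Put $\rho_{j+1} = \rho_j u^{e_j} v$, which the counter permits.

Let $\tau = f(\rho_k u^\omega)$, and let $n_j$ be the position of the $(|\rho_j|+1)$-th visible state of $\tau$. Each $\pi_j$ is a prefix of $\tau$ that ends before position $n_{j+1}$. So for each $\Conv(\alpha) \in \Psi$ there is a state falsifying $\alpha$ strictly between $n_j$ and $n_{j+1}$. Moreover, $\beta$ holds from position $n_0 \ge N$ on. Two of the $k+1$ positions, say $n_i < n_j$, carry the same colour. By Lemma~\ref{lem-lasso}, repeating the segment between them gives a sequence that satisfies $\Psi$. Its projection has the label
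\[ \lambda(\rho_i) \, (u^{e_i} v \cdots u^{e_{j-1}} v)^\omega \notin L . \]
Hence (1) fails. \qed
\end{proof}

A formula $\square p \vee \lozenge\square q_1 \vee \dots \vee \lozenge\square q_k$ defines a deterministic co-B\"uchi language, so refinement helps with some of the schemata excluded by Corollary~\ref{cor-box}. However, the second half of the proof applies to
\[ \square\lozenge\square(p \rightarrow \lozenge q) \equiv \lozenge\square\neg p \vee \square\lozenge q \]
with $x$ empty, $u = \emptyset$, $v = \{p\}$ and $w = \{q\}$. Thus there is one machine that satisfies this $\square$LTL formula, but has no continuous refinement in which it is reducible.

\subsection{Further Kinds of Basic Formulae}

One might add a variant rule for the formula just displayed, and hope that finitely many such additions make the method complete. This is not so.

Let $\mathcal{B}$ be a set of schemata, where we now also admit $\mathcal{N}$ and, more generally, arbitrary $\omega$-regular languages. A formula $\varphi$ is {\em $\mathcal{B}$-reducible} on $M$ iff $M \models \Psi$ and $\Psi \models \varphi$ hold for some finite set $\Psi$ of instances of members of $\mathcal{B}$. As before, instances substitute state formulae of $M$ for the variables.

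\begin{theorem}\label{thm-basis}
Let $\mathcal{B}$ consist of all UNTIL-free schemata and of finitely many further $\omega$-regular ones. Then there are a machine $M$ and an LTL(EB) formula $\varphi$ such that $M \models \varphi$, but $\varphi$ is not $\mathcal{B}$-reducible on $M$. The machine can be chosen tail-homogeneous for all Boolean combinations of the state formulae in $\varphi$.
\end{theorem}

The idea is that finitely many schemata can only count up to a fixed threshold. We need a machine in which auxiliary state formulae cannot do the counting for them. For this we use the shift graphs of Erd\H{o}s and Hajnal \cite{erdos}, on which every finite colouring is constant along some long path.

\begin{proof}
Choose $n \ge 1$ such that $t^n \sim t^{2n}$ holds for all non-empty words $t$ in the congruences of B\"uchi automata for the finitely many further schemata. This is possible as these congruences have finite index. Then no member of $\mathcal{B}$ distinguishes between $(t^n s)^\omega$ and $(t^{2n} s)^\omega$, for any non-empty words $t$ and $s$. For the UNTIL-free members this follows from Lemma~\ref{lem-unary}.

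A state of $M$ consists of a mode $a$, $b$ or $c$ and a strictly increasing tuple $r = (r_0, \dots, r_n)$ of natural numbers. The initial states are all $(a,r)$ with $r_0 > 0$. The transitions are
\begin{align*}
(a,r) &\rightarrow (b,(k,r_0,\dots,r_{n-1})) && \text{for any } k < r_0, \\
(b,r) &\rightarrow (a,r) && \text{if } r_0 > 0, \\
(b,r) &\rightarrow (c,r), \\
(c,r) &\rightarrow (a,r') && \text{for any } r' \text{ with } r'_0 = r_n .
\end{align*}
In mode $a$ we always have $r_0 > 0$, and a step from this mode decreases $r_0$. So the modes along a trace form a word $(ab)^{m_1} c \, (ab)^{m_2} c \cdots$ with finite $m_j \ge 1$. Every mode occurs infinitely often, which gives the claim about tail-homogeneity.

Suppose that the $j$-th round starts with $r_0 = \ell$. After more than $n$ steps from mode $a$ all entries of the tuple are smaller than $\ell$. So if $m_j > n$, the next round starts with $r_0 < \ell$. Hence $m_j \le n$ holds for infinitely many $j$. On words of the above shape this is expressed by
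\[ \varphi = \square\lozenge\big(c \wedge (c \U \theta_n)\big), \quad \text{where } \theta_0 = \mathbf{false}, \quad \theta_{i+1} = a \wedge \Big(a \U \big(b \wedge (b \U (c \vee \theta_i))\big)\Big). \]
Indeed, $\theta_i$ holds exactly at those positions in mode $a$ from which at most $i$ factors $ab$ remain in the current round. Thus $M \models \varphi$.

Let $\Psi$ be a finite set of instances of members of $\mathcal{B}$ with $M \models \Psi$. Assign to each set $r$ of $n+1$ positive integers the triple of the colours of $(a,r)$, $(b,r)$ and $(c,r)$. By Ramsey's theorem there are positive integers $h_0 < \dots < h_{2n}$ all of whose $(n+1)$-element subsets receive the same triple. Put $r^i = (h_i, \dots, h_{i+n})$ for $0 \le i \le n$, and
\[ \rho = (a,r^n)(b,r^{n-1}) \; (a,r^{n-1})(b,r^{n-2}) \; \cdots \; (a,r^1)(b,r^0) . \]
The last entry of $r^0$ is the first entry of $r^n$. Hence $\sigma = (\rho \, (c,r^0))^\omega$ is a trace, and it satisfies $\Psi$. Let $\sigma' = (\rho \, \rho \, (c,r^0))^\omega$. For each instance in $\Psi$ the labels of $\sigma$ and $\sigma'$ have the form $(t^n s)^\omega$ and $(t^{2n} s)^\omega$, with a word $t$ of length two and a letter $s$. So $\sigma'$ satisfies $\Psi$ as well. All rounds of $\sigma'$ have $m_j = 2n > n$, so it violates $\varphi$. \qed
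\end{proof}

Note that the theorem covers all of $\square$LTL and all Boolean combinations of convergence and divergence formulae as primitives, and hence strong fairness conditions with any number of pairs. It also shows that Corollary~\ref{cor-homogeneous} does not extend to formulae with UNTIL.

\section{Conclusion}\label{sec-conclusion}

We determined the schemata of LTL(EB) whose valid instances always follow from initial, transition, convergence and divergence formulae. Over the machine's own variables they are the schemata without a necklace. Over continuous refinements they are the conjunctions of a deterministic B\"uchi and a deterministic co-B\"uchi condition. Neither class contains $\square$LTL. Moreover, without new variables no finite list of $\omega$-regular primitives over state formulae covers LTL(EB).

The positive results are relative to the true basic formulae. They say nothing about finding variants or discharging first-order proof obligations. The negative results hold however the basic formulae are established, but they concern calculi whose remaining steps are logical consequences on sequences of states. The automata-theoretic method \cite{vardi} escapes them. It reasons about a product with a non-deterministic automaton, and its last step uses the additional fact that every run of the automaton is represented in the product.

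Three questions remain open. Our counterexamples use unbounded choice, and we have not determined the fragment for finitely branching machines with finitely many initial states. We do not know a simple grammar for $\Frag$. Finally, every finite set $\mathcal{B}$ of primitives has its own largest fragment, and we do not know whether membership in it is always decidable.

\begin{thebibliography}{99}

\bibitem{abrial}
Abrial, J.-R.: Modeling in Event-B: System and Software Engineering. Cambridge University Press (2010)

\bibitem{boas}
van Emde Boas, P.: The convenience of tilings. In: Complexity, Logic, and Recursion Theory, pp.~331--363. Marcel Dekker (1997)

\bibitem{erdos}
Erd\H{o}s, P., Hajnal, A.: On chromatic number of infinite graphs. In: Theory of Graphs (Tihany 1966), pp.~83--98. Academic Press (1968)

\bibitem{source}
Ferrarotti, F., Rivi\`ere, P., Schewe, K.-D., Singh, N.K., A\"{\i}t Ameur, Y.: A complete fragment of LTL(EB). In: FoIKS 2024. LNCS, Springer (2024). References are to the arXiv version of January 2024

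\bibitem{hoang}
Hoang, T.S., Abrial, J.-R.: Reasoning about liveness properties in Event-B. In: ICFEM 2011. LNCS, vol.~6991, pp.~456--471. Springer (2011)

\bibitem{kesten}
Kesten, Y., Pnueli, A.: Verification by augmented finitary abstraction. Information and Computation \textbf{163}, 203--243 (2000)

\bibitem{landweber}
Landweber, L.H.: Decision problems for $\omega$-automata. Mathematical Systems Theory \textbf{3}, 376--384 (1969)

\bibitem{lombardy}
Lombardy, S., Sakarovitch, J.: The universal automaton. In: Logic and Automata: History and Perspectives, pp.~457--504. Amsterdam University Press (2008)

\bibitem{lotan}
Lotan, R., Elad, N., Padon, O., Shoham, S.: Verifying first-order temporal properties of infinite-state systems via timers and rankings. arXiv:2601.13325 (2026)

\bibitem{manna}
Manna, Z., Pnueli, A.: Completing the temporal picture. Theoretical Computer Science \textbf{83}, 97--130 (1991)

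\bibitem{padon}
Padon, O., Hoenicke, J., McMillan, K.L., Podelski, A., Sagiv, M., Shoham, S.: Temporal prophecy for proving temporal properties of infinite-state systems. arXiv:2106.00966 (2021)

\bibitem{podelski}
Podelski, A., Rybalchenko, A.: Transition predicate abstraction and fair termination. In: POPL 2005, pp.~132--144. ACM (2005)

\bibitem{trebl}
Schewe, K.-D., Ferrarotti, F., Rivi\`ere, P., Singh, N.K., Dupont, G., A\"{\i}t Ameur, Y.: TREBL -- a relative complete temporal Event-B logic. Part I: Theory. arXiv:2509.01462 (2025)

\bibitem{thomas}
Thomas, W.: Automata on infinite objects. In: Handbook of Theoretical Computer Science, vol.~B, pp.~133--191. Elsevier (1990)

\bibitem{vardi}
Vardi, M.Y.: Verification of concurrent programs: the automata-theoretic framework. Annals of Pure and Applied Logic \textbf{51}, 79--98 (1991)

\bibitem{wolper}
Vardi, M.Y., Wolper, P.: Reasoning about infinite computations. Information and Computation \textbf{115}, 1--37 (1994)

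\bibitem{wagner}
Wagner, K.: On $\omega$-regular sets. Information and Control \textbf{43}, 123--177 (1979)

\end{thebibliography}

\end{document}
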